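# Equivariant quantum circuits of constant depth find near-optimal tours

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivariant quantum circuit (EQC) of Skolik et al. builds a tour for the Traveling Salesperson Problem with one qubit per city and two parameters per layer. Its usefulness depends on whether one parameter setting can serve unseen instances, and on how many layers this takes as the instances grow. Simulations suggest that it acts like a nearest-neighbor heuristic and gains nothing from depth. We prove that this is not a limitation of the ansatz. For every $\varepsilon>0$, a number of layers that is independent of the number of cities $n$ suffices to come within a factor $1+\varepsilon$ of the optimal tour, with high probability over uniformly random Euclidean instances. The parameters depend only on $n$ and $\varepsilon$, and polynomially many measurements suffice. The circuit, annotation, observables and greedy node selection are those originally proposed. The proof shows that the qubits of visited cities supply random labels for the others, with which a constant-depth EQC can run a general class of local geometric rules.

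## I. Introduction

Neural combinatorial optimization replaces a hand-made heuristic by a parametrized model that is trained once and then applied to new instances. Skolik, Cattelan, Yarkoni, Bäck and Dunjko [1] proposed a quantum model for this task. Their equivariant quantum circuit (EQC) has the layered form of the quantum approximate optimization algorithm (QAOA) [2], with the edge weights of the input graph as couplings. On the Traveling Salesperson Problem (TSP) with up to 20 random cities, it outperformed circuits that lack its symmetry. The analysis in [1] shows that an optimal tour can be encoded in parameters tailored to a single instance. It leaves open what one parameter setting can achieve across instances, and whether few layers remain sufficient for large $n$.

Later evidence has been discouraging. Teo, Lee and Lau simulated depth one on up to 350 cities and found that a randomized nearest-neighbor heuristic matches it. On small instances they found no gain from further layers [3, 4]. They ask whether greater depth changes this, and suggest giving the circuit more information instead [4]. There are also structural reasons for doubt. The circuit does not know the order in which cities were visited, so it cannot store a plan. Moreover, a good tour is decided by distances between neighboring cities, and these are the weakest couplings in the circuit.

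In this work, we show that the unmodified agent of [1] can nevertheless approach the optimal tour length of random Euclidean instances, at a depth that does not grow with $n$. To our knowledge, no approximation guarantee with instance-independent parameters was known for this agent beyond those of the nearest-neighbor rule, which it reproduces at small angles. The result is the TSP counterpart of the statement that constant-depth QAOA approaches the Parisi value of the Sherrington–Kirkpatrick model [5, 6].

The proof has three parts. We first show that constant depth suffices to evaluate sums over arbitrary small subgraphs. We then show that such sums can isolate the neighborhood of a city, whichever cities have already been visited. Finally, we construct a local rule that yields near-optimal tours without memory and tolerates rare errors. This is an existence result. It does not show that training finds the parameters, and it does not imply a quantum advantage.

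## II. Results

### A. The equivariant quantum circuit and its agent

An instance is a set $V$ of $n$ independent uniform points in a square. We scale the square to $\Omega=[0,\sqrt n]^2$, which only rescales the parameters $\gamma_j$ below. The edge weights are $w_{ab}=|a-b|$, and $\mathrm{OPT}$ is the optimal tour length. By the Beardwood–Halton–Hammersley theorem, $\mathrm{OPT}/n$ converges in probability to a positive constant [7]. We write *whp* for "with probability tending to one as $n\to\infty$". The letters $C$ and $c'$ denote positive constants independent of $n$.

At each step, let $S$ be the set of unvisited cities, $T=V\setminus S$ the set of visited cities, and $v\in T$ the current city. The annotation of [1] assigns the feature $\pi$ to $S$ and $0$ to $T$, so the EQC of depth $p$ prepares

$$e^{-i\pi\beta_pB/2}e^{-i\gamma_pH}\cdots e^{-i\pi\beta_1B/2}e^{-i\gamma_1H}|+\rangle^{\otimes n},\qquad B=\sum_{a\in S}X_a,\quad H=\sum_{a<b}w_{ab}Z_aZ_b. \tag{1}$$

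The agent moves to a city $l\in S$ that maximizes

$$Q_l=w_{vl}\langle Z_vZ_l\rangle, \tag{2}$$

and returns to its starting city once $S$ is empty. The same parameters are used at every step. As in [1], depth means the number $p$ of layers.

### B. Near-optimal tours at constant depth

**Theorem 1 (Near-optimality at constant depth).** *For every $\varepsilon>0$ there are constants $p$ and $C$, and for each $n$ parameters $(\boldsymbol\beta,\boldsymbol\gamma)\in[-n^C,n^C]^{2p}$, such that whp the agent produces a tour of length at most $(1+\varepsilon)\mathrm{OPT}$. This holds for every starting city and every way of breaking ties, and even if each $\langle Z_vZ_l\rangle$ is perturbed arbitrarily by at most $n^{-C}$.*

By the last clause, polynomially many shots and $O(\log n)$ bits per parameter suffice. Padding with trivial layers and letting $\varepsilon$ decrease slowly gives the following.

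**Corollary 1 (Asymptotic optimality).** *If $p_n\to\infty$, however slowly, there are instance-independent parameters of depth $p_n$ for which the approximation ratio tends to one in probability.*

### C. Analysis of expressivity

We begin with the functions that a constant number of layers can evaluate.

**Definition 1 (Pattern sums).** A *pattern* is a function $F(a_0,\dots,a_m)$ of cities, not necessarily distinct, that is a real linear combination of products

$$\prod_{j=1}^m\big(1-\cos\kappa_jw_{a_0a_j}\big)\prod_{0\le j<j'\le m}\cos\kappa_{jj'}w_{a_ja_{j'}}. \tag{3}$$

A *node sum* $\hat\lambda_l$ is a finite sum of terms $\sum_{a_1,\dots,a_m\in S}F(l,a_1,\dots,a_m)$. An *edge sum* $\hat c_{lk}$ is a finite sum of terms $\sin(\kappa w_{lk})\sum_{a_2,\dots,a_m\in S}F(l,k,a_2,\dots,a_m)$. The orders $m$, numbers of terms, coefficients and frequencies must be bounded independently of $n$.

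Node sums are closed under products. For a constant $\theta\in(0,1/3)$, put

$$\Pi^\pm_{lk}=\prod_{u\in S\setminus\{k,l\}}\cos\frac{\theta(w_{uk}\pm w_{ul})}{\sqrt n}.$$

**Theorem 2 (Readout of pattern sums).** *For all $\hat\lambda,\hat c,\theta$ there are a constant depth, polynomially bounded parameters and $\eta=n^{-C}$ such that whp, for all $S$, $v\in T$ and $l\in S$,*

$$-\frac{\langle Z_vZ_l\rangle}{2\eta}=(1+g_l\hat\lambda_l)w_{vl}-\sum_{k\in S\setminus\{l\}}\hat c_{lk}\Big[\Pi^-_{lk}(g_kw_{vk}-g_lw_{vl})+\Pi^+_{lk}(g_kw_{vk}+g_lw_{vl})\Big]+O(1/n). \tag{4}$$

*The gains $g_k=g_k(S,v)$ satisfy*

$$0\le g_k\le C\log n,\qquad |g_k-g_l|\le Cn^{-1/2}(\log n)\,w_{kl}. \tag{5}$$

*For each fixed $\delta>0$, they tend to infinity uniformly over the steps with $|T|\ge\delta n$.*

Pattern sums range over all unvisited cities, and a trigonometric polynomial of fixed size does not decay with distance. They can nevertheless approximate functions of a bounded neighborhood.

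**Definition 2 (Local rule).** A *local rule* of range $r$ consists of bounded Borel functions $\lambda_l(S)\ge1$ and $c_{lk}(S)$ of a finite set $S\ni l,k$. They are invariant under isometries and depend only on the points within distance $r$ of $l$, and $c_{lk}=0$ unless $1\le w_{lk}\le r$. We require constants $K,M$ with $\lambda_l\le K$ and $\sum_k|c_{lk}|w_{lk}\le M$, and set

$$G_l(x)=\sum_kc_{lk}\big(|x-k|-|x-l|\big).$$

Such a rule gives the city $l$ the score $-w_{vl}(\lambda_lw_{vl}-G_l(v))$. The nearest-neighbor heuristic is the case $\lambda=1$, $c=0$.

**Theorem 3 (Constant depth implements local rules).** *For every local rule and all $\delta,\zeta\in(0,1)$, there is a circuit as in Theorem 2 for which the following holds whp. For every order of visiting the cities there are numbers $e_l\ge0$ with $\sum_{l\in V}e_l^{20}\le\zeta n$ such that, at every step,*

$$Q_l=-2\eta(1+g_l)\,w_{vl}\,(\Lambda_lw_{vl}-\hat G_l),\qquad \tfrac12\le\Lambda_l\le K+e_l,\qquad|\hat G_l|\le M+e_l. \tag{6}$$

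*At the steps with $\delta n\le|S|\le(1-\delta)n$, moreover,*

$$|\Lambda_l-\lambda_l(S)|+|\hat G_l-G_l(v)|\le e_l. \tag{7}$$

*This remains true if the correlators are perturbed by at most $\eta/n$.*

### D. A local rule for the TSP

Karp's algorithm [8] cuts the plane into cells and solves each cell optimally. Our agent has neither coordinates nor memory, so it must recover the same cells from the unvisited cities at every step. We anchor the cells at rare small triangles, which the agent leaves until last. The rule has parameters $R\ge1$, $\xi\in(0,1/7)$, $M=M_0^2\ge R$, $\rho\ge M$ and $K\ge100$.

**Definition 3 (Beacon rule).** Let $S$ be given.

1. A *beacon* is a triple in $S$ of diameter less than $\rho^{-1/3}$. Being scalene, it determines an orthonormal frame at its centroid, equivariantly under isometries. Cities that belong to no beacon are *ordinary*.
2. The *territory* of a beacon is the convex set of points within distance $\rho$ of its centroid and closer to it than to any other beacon centroid. The grid of side $R$ in the beacon's frame cuts the territory into *cells*. These are ordered row by row, in alternating directions.
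3. An ordinary city is *waiting* if an earlier cell of its territory contains an ordinary city. A beacon city is *waiting* if an ordinary city lies within distance $5\rho$. All other cities are *ready*. Put $\lambda_l=K$ for waiting cities and $\lambda_l=1$ for ready ones.
4. Let $l$ be a ready ordinary city in a cell, and let $A$ be the set of ordinary cities of that cell. Let $W_A(x)$ be the length of the shortest path that starts at the point $x$ and visits all of $A$. Consider the vectors $(c_{lk})_k$ supported on $1\le w_{lk}\le M_0$ with $\sum_k|c_{lk}|\le M_0$ and
$$|G_l(x)-W_A(x)+W_A(l)|\le\xi\quad\text{whenever }|x-l|\le2R. \tag{8}$$
Take the one of least Euclidean norm. If there is none, and for all other cities, put $c_{lk}=0$.

Geometric ties have probability zero. If one occurs within distance $6\rho$ of $l$, put $\lambda_l=1$ and $c_{lk}=0$. This defines a local rule of range $6\rho$. Note that every city of $S$ has a ready city within distance $7\rho$.

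**Theorem 4 (The beacon rule is near-optimal and robust).** *For every $\varepsilon>0$, the parameters of the beacon rule and $\delta,\zeta$ can be chosen so that the following holds whp. Every tour obtained by maximizing scores that satisfy Eqs. (5)–(7), with $\sum_le_l^{20}\le\zeta n$, has length at most $\mathrm{OPT}+\varepsilon n$.*

*Proof of Theorem 1.* Apply Theorem 3 to the rule and the numbers $\delta,\zeta$ given by Theorem 4. Its conclusion holds for every visiting order, and hence for the one the agent follows. Since $\mathrm{OPT}\ge c'n$ whp, rescaling $\varepsilon$ gives the claim. ∎

Theorems 2–4 are proved in the supplementary discussion.

## III. Discussion

On large uniform instances, neither the sharing of parameters nor the state that the agent sees forces a fixed optimality gap. The nearest-neighbor behavior reported in [3, 4] is thus not inherent in the architecture. The annotation of [1] also has an unexpected benefit. Switching off the mixer on the visited cities turns their qubits into random signs, and the fields of these signs tell the other qubits apart.

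The result has limits. The depth $p(\varepsilon)$ comes from compactness arguments and is presumably enormous, as is the exponent in the number of shots. Shot noise already matters on small instances [9]. The parameters depend on $n$, and the $Q_l$ serve as scores rather than as estimates of a return. The right-hand side of Eq. (4) can be computed classically in polynomial time. Finally, we analyze the circuit as defined in [1]. According to [3], its reference implementation first applies $\arctan$ to the couplings, and we do not treat that variant.

The main open questions are the true growth of $p(\varepsilon)$ and whether comparable parameters can be learned.

## IV. Methods

### A. Related work

Mernyei et al. [10] prove universality for equivariant circuits on graphs of bounded size. They use many qubits per node to simulate networks with random node features [11]. Raj et al. [12] study a different architecture within the Weisfeiler–Leman hierarchy and test it on the TSP. QAOA-type and globally driven Ising dynamics are computationally universal for engineered couplings [13, 14], and for generic weights the Lie algebra of the ansatz is as large as that of its multi-angle version [15]. None of these results bounds the tour length of the EQC or gives a depth independent of $n$ for it. The constant-depth result [6] concerns the energy of the Hamiltonian in the circuit, with independent couplings. Here that Hamiltonian is not the objective, and the circuit is run adaptively about $n$ times.

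We borrow several ideas. Group commutators [16] and the isolation of a coupling by spin echoes [17] are standard in quantum control. Our use of the visited qubits is related to ensemble control [18], to coherence selection by field gradients in magnetic resonance [19], and to random node features [11]. Lemma 3 uses a large-values argument of Halász–Montgomery type [20]. Lemma 4 is a discrete relative of the density theorem in [21]. The cell decomposition is Karp's [8], the recursion within a cell is Bellman's [22], and the packing bound (15) is standard for greedy heuristics [23].

### B. Facts about random instances

We use four facts.

**(F1)** Let $\Xi(l)$ be a translation-invariant Borel function of $l$ and the $N$ cities within a fixed distance of $l$, with $|\Xi|\le C^N$. Then $n^{-1}\sum_{l\in V}\Xi(l)$ converges in probability to the mean of $\Xi$ at a point added to a unit-rate Poisson process [24].

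**(F2)** Let $N_\square$ be the number of cities in a unit grid square. By (F1), whp $\sum_\square N_\square^q\le C_qn$ for each fixed $q$. By Cauchy–Schwarz, any $m$ unit squares then contain at most $C\sqrt{nm}$ cities. In particular, at most $Ct\sqrt{n|U|}$ cities lie within distance $t\ge1$ of a set $U\subseteq V$.

**(F3)** If a tour through $V$ has length $\ell$ inside a square of side $R$, then the cities in that square have a tour of length at most $\ell+6R$ [8].

**(F4)** If $P$ is a nonzero polynomial of degree at most $d$ on a planar convex body, then $|P|\le t\sup|P|$ holds on at most a fraction $8t^{1/d}$ of its area [25].

## Supplementary discussion

### 1. Proof of Theorem 2

**Linear response.** All gates and observables commute with $Z_u$ for $u\in T$. We may therefore replace these operators by independent uniform signs $z_u$ and average over $z$ at the end. Up to a scalar,

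$$H=H_S+H_\times,\qquad H_S=\sum_{\{a,b\}\subseteq S}w_{ab}Z_aZ_b,\qquad H_\times=\sum_{a\in S}h_aZ_a,\qquad h_a=\sum_{u\in T}w_{au}z_u.$$

Conjugation by $e^{-i\pi B/2}$ fixes $H_S$ and the scalar, and negates $H_\times$. Hence $e^{itH_\times}$ and, up to a phase, $e^{itH_S}$ take a bounded number of layers, with parameters that depend only on $t$.

Call an operator *admissible* if it is built from $B$ and $H_\times$ by a bounded number of real linear combinations, brackets $i[A,A']$, and conjugations by $e^{itH_S}$ or $e^{itH_\times}$. The coefficients and times must be polynomially bounded and depend only on $n$.

For every admissible $A$ there is a circuit of bounded depth that equals $1-i\eta A+O(|\eta|^{1+c'}n^C)$ for $|\eta|\le n^{-C}$. This follows by induction. For linear combinations we rescale $\eta$ and multiply circuits, and for conjugations we conjugate them. For a bracket we take the circuits $U,U'$ for $A,A'$ at $\pm\sqrt{|\eta|}$ and use

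$$UU'U^{-1}U'^{-1}=1+[U-1,U'-1]U^{-1}U'^{-1}.$$

Taking $\eta$ to be a small enough inverse power of $n$ gives

$$-\frac{\langle Z_vZ_l\rangle}{2\eta}=\mathbb E_z\big[z_v\mathcal R_l(A)\big]+O(1/n),\qquad \mathcal R_l(A)=\tfrac1{2i}\langle+|[A,Z_l]|+\rangle. \tag{9}$$

We call $\mathcal R_l(A)$ the response at $l$. We have $\mathcal R_l(Y_a)=\mathbf 1[a=l]$. Thus the admissible operator $\frac i2[B,H_\times]=\sum_ah_aY_a$ supplies the term $w_{vl}$ in Eq. (4).

**Gains.** For an integer $D$ to be chosen, define $g_k$ by

$$n^{-2D}(\log n)\,\mathbb E_z\big[z_vh_k^{2D+1}\big]=g_kw_{vk}.$$

Then $g_k$ is $n^{-2D}\log n$ times a homogeneous polynomial of degree $D$ in $(w_{uk}^2)_{u\in T}$. Every monomial of degree $D$ occurs in it with a coefficient between $1$ and $(2D+1)!$. Since $\sum_uw_{uk}^2\le2n^2$ and $|w_{uk}^2-w_{ul}^2|\le3\sqrt n\,w_{kl}$, Eq. (5) follows. If $|T|\ge\delta n$, then by (F2) half of $T$ lies at distance at least $c'\delta\sqrt n$ from $k$. Hence $g_k\ge c'\delta^{3D}\log n$.

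**Dephasing.** The set $T$ is chosen adaptively, so we need an estimate that holds for all large sets at once.

**Lemma 1.** *Fix $\nu$ and a bound on the integers $m_a$. There is a polynomially bounded $\Gamma$ such that whp the following holds. For every $\varphi(x)=\sum_am_a|x-a|$, summed over between $1$ and $\nu$ distinct cities with nonzero coefficients, at most $n^{0.76}$ cities $u$ satisfy $\operatorname{dist}(\Gamma\varphi(u),\pi\mathbb Z)\le n^{-1/4}$.*

*Proof.* Whp all distances exceed $1/n$. Condition on the cities in $\varphi$, assumed to be separated in this way, and write $d_a=|x-a|$. The function

$$P(x)=\prod_{\sigma}\Big(\prod_ad_a\cdot\sum_a\sigma_am_a\frac{(x-a)_1}{d_a}\Big),$$

with $\sigma$ ranging over all sign vectors, is even in each $d_a$. It is therefore a polynomial in $x$ of bounded degree, and $|P|\le n^C|\partial_1\varphi|$ on $\Omega$.

On the circle of radius $n^{-3}$ about one city $a$, the quotient $(x-a)_1/d_a$ sweeps $[-1,1]$, while the other quotients vary by $O(n^{-2})$. At some point of the circle, all the signed sums are thus bounded away from zero, and $|P|\ge n^{-C}$. Apply (F4) to $[-1,\sqrt n+1]^2$. It gives a constant $C_1$ such that $|\partial_1\varphi|\ge n^{-C_1}$ on $\Omega$, outside an exceptional set of area at most one.

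Tile $\Omega$ by squares of side about $n^{-C_1-1}$. Discard the tiles contained in the exceptional set and those within distance one of a city in $\varphi$. Their total area is $O(1)$. On each other tile the Hessian of $\varphi$ is bounded, so $\partial_1\varphi$ is constant up to a factor two. With $\Gamma=n^{2C_1+2}$, the phase $\Gamma\varphi$ passes through many periods along each horizontal line of the tile. A uniform point therefore satisfies the stated condition with probability $O(n^{-1/4})$. A Chernoff bound and a union bound over the $O(n^\nu)$ functions $\varphi$ complete the proof. ∎

**Addressing.** Write $\mathcal X_a(A)=\frac i2[X_a,A]$. A *word* $W(a_0,\dots,a_m)$ is obtained from a *seed* $Y_{a_*}$, where $*\in\{0,\dots,m\}$, by a fixed sequence of maps $\mathcal X_{a_j}$ and conjugations by $e^{itH_S}$. Every index $0,\dots,m$ must occur, counting the seed.

**Lemma 2.** *For every word there is an admissible $A$ such that whp, for all $S,v,l$,*

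$$\mathbb E_z[z_v\mathcal R_l(A)]=\sum_{a_0,\dots,a_m\in S\ \mathrm{distinct}}g_{a_*}w_{va_*}\mathcal R_l(W)+O(n^{C_0-D/5}),$$

*where $C_0$ does not depend on $D$.*

*Proof.* By inclusion–exclusion over partitions of the indices, it suffices to treat the unrestricted sum. Note that $h_a^{2D+1}Y_a$ is obtained from $\mathcal X_a(H_\times)=h_aY_a$ by applying $\frac14[H_\times,[H_\times,\cdot]]$ a total of $D$ times. Thus $h_{a_*}^{2D+1}W$ is an expression in $H_\times$ with some number $\nu$ of maps $\mathcal X$, where $\nu$ does not depend on $D$. Group these $\nu$ slots according to the index they carry.

Give slot $j$ the label $t_j=5^j$, except that the last slot of each group receives minus the sum of the other labels in its group. For $\sigma\in\{0,\pm1\}^\nu$, we then have $\sum_j\sigma_jt_j=0$ exactly when $\sigma$ is constant on each group. Indeed, the sum is a combination of distinct powers of five with coefficients $\sigma_j-\sigma_{\rm last}\in[-2,2]$.

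In slot $j$, replace $X_a$ by the admissible operator

$$\tfrac12\sum_\pm e^{\pm i\Gamma t_jH_\times/2}Be^{\mp i\Gamma t_jH_\times/2}=\sum_{b\in S}\cos(\Gamma t_jh_b)X_b.$$

After multiplication by $2^{\nu-m-1}n^{-2D}\log n$, the result is

$$A=2^{-m-1}n^{-2D}\log n\sum_{b\in S^\nu}\ \sum_{\sigma\in\{\pm1\}^\nu}e^{i\Gamma\sum_{u\in T}z_u\varphi(u)}\,h_{b_1}^{2D+1}W_b,\qquad\varphi(x)=\sum_j\sigma_jt_j|x-b_j|.$$

Here $W_b$ is the word with the city $b_j$ in slot $j$. It does not depend on $z$ and has norm at most one. By the choice of labels, all coefficients of $\varphi$ cancel exactly when $b$ and $\sigma$ are both constant on each group. These terms give the desired sum.

Consider any other term, and suppose first that $|T|\ge n^{4/5}$. Expand $z_vh_{b_1}^{2D+1}$ into monomials. Each involves at most $2D+2$ signs. Averaging over the remaining signs gives a product of factors $\cos\Gamma\varphi(u)$, whose modulus is at most $\exp(-c'n^{0.3})$ by Lemma 1. If instead $|T|<n^{4/5}$, Khintchine's inequality gives $n^{-2D}\,\mathbb E|h_{b_1}|^{2D+1}=O(n^{1-D/5})$. There are $O(n^\nu)$ terms, so $C_0=\nu+2$ suffices. ∎

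**Words for patterns.** In a node or edge sum, the terms with $a_j=l$ for some $j\ge1$ vanish. Identifying two of the other arguments gives a pattern of lower order. It therefore suffices to produce a single product (3), summed over distinct cities.

Conjugation by $X_a$ equals $1+2\mathcal X_a^2$, so it is available in linear combinations of words. For $a\ne b$ we have the identity of commuting operators

$$H_S-X_aH_SX_a-X_bH_SX_b+X_aX_bH_SX_aX_b=4w_{ab}Z_aZ_b.$$

Hence conjugation by $e^{i\kappa w_{ab}Z_aZ_b/2}$ is available too. Let $\mathcal C_{ab}$ and $\mathcal S_{ab}$ be its even and odd parts in $\kappa$. On a Pauli string $P$ that anticommutes with $Z_aZ_b$,

$$\mathcal C_{ab}P=\cos(\kappa w_{ab})P,\qquad\mathcal S_{ab}P=\sin(\kappa w_{ab})\,iZ_aZ_bP.$$

Suppressing the sines, an *excursion* from $l$ to $a$ is the sequence

$$Y_l\xrightarrow{\mathcal S_{la}}X_lZ_a\xrightarrow{\mathcal X_a}X_lY_a\xrightarrow{\mathcal X_a}-X_lZ_a\xrightarrow{\mathcal S_{la}}Y_l.$$

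It multiplies $Y_l$ by $\sin^2\kappa w_{la}=\frac12(1-\cos2\kappa w_{la})$. At the stage $X_lY_a$ we may insert $\mathcal C_{ab}$ for any $b\notin\{l,a\}$.

For a node sum, use the seed $Y_l$ with $l=a_0$. Apply the maps $\mathcal C_{la_j}$, and then make one excursion to each $a_j$. This gives $FY_l$ for any product $F$ of the form (3). By Lemma 2 we obtain the term $g_l\hat\lambda_lw_{vl}$.

For an edge sum, write $l=a_0$ and $k=a_1$, and expand the factor of $F$ on the edge $lk$ into cosines. We use two seeds.

- From $Y_k$, first apply all cosines on edges at $k$. Then apply $\mathcal S_{kl}$ and $\mathcal X_l$ to reach $X_kY_l$. Apply the remaining cosines at $l$ and make excursions to the $a_j$ with $j\ge2$. The result is $\sin(\kappa w_{lk})F\,X_kY_l$.
- From $Y_l$, apply the cosines at $l$ and make excursions to the $a_j$ with $j\ge2$. Then apply $\mathcal S_{lk}$ and $\mathcal X_k$. The result is $\sin(\kappa w_{lk})F\,X_lY_k$.

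Conjugate both results by $e^{itH_S}$ with $t=\theta/(2\sqrt n)$, and average each with its conjugate by $X_k$. The averaging removes the response at $k$ and preserves the response at $l$. There is no response at other cities.

The map $\frac1{2i}[\cdot,Z_l]$ sends $X_kY_l$ to $X_kX_l$, and $X_lY_k$ to $X_kX_lZ_kZ_l$. Flipping the spins $k$ and $l$ changes $H_S$ by $-2\sum_{u\in S\setminus\{k,l\}}Z_u(w_{uk}Z_k+w_{ul}Z_l)$. Averaging over basis states, the two responses are therefore $\sin(\kappa w_{lk})F$ times

$$\tfrac12(\Pi^+_{lk}+\Pi^-_{lk})\qquad\text{and}\qquad\tfrac12(\Pi^+_{lk}-\Pi^-_{lk}).$$

Lemma 2 weights them by $g_kw_{vk}$ and $g_lw_{vl}$, respectively. Their sum, multiplied by $-2$, is the edge term of Eq. (4).

Finally, choose $D$ so that all errors in Lemma 2 are $O(1/n)$, add the admissible operators, and apply Eq. (9). ∎

### 2. Proof of Theorem 3

Write $s=|S|/n$, and let $N_l$ be the number of cities of $V$ within distance $r$ of $l$. Fix a continuous $\chi:[0,1]\to[0,1]$ that vanishes on $[0,\delta/2]$ and equals one on $[\delta,1]$. A visiting order determines a decreasing chain of sets $S$, and maxima over $S$ refer to that chain. We first build a window around $l$, using the other unvisited cities as interferometric references.

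**Lemma 3.** *For all $q\ge1$ and $\iota>0$ there is a finite sum $\psi(l,a)$ of terms $\sum_{b_1,\dots,b_m\in S}F(l,a,b_1,\dots,b_m)$, bounded in size as in Definition 1, with the following property. Whp, for every visiting order, the numbers*

$$\Delta_l=\max_{S\ni l}\ s^{-10}\sum_{a\in S}\big|\psi(l,a)-\chi(s)\mathbf 1[0<w_{la}\le r]\big|$$

*satisfy $\sum_l\Delta_l^q\le\iota n$.*

*Proof.* **Exponential sums.** For $t,t'$ in a fixed finite set of nonzero reals, whp all cities $x,y$ satisfy

$$\Big|\frac1n\sum_{b\in V}e^{i(tw_{xb}+t'w_{yb})}\Big|\le\begin{cases}C(|t|w_{xy})^{-1/5}+n^{-1/3},&t'=-t,\\ C_{t,t'}\,n^{-1/10},&t'\ne-t.\end{cases} \tag{10}$$

By Hoeffding's inequality, the average differs from the corresponding integral by at most $n^{-1/3}$. To bound the integral, rescale to the unit square and remove the strip of half-width $\tau$ about a line through $x$ and $y$.

If $t'=-t$, write the phase as $tw_{xy}\phi$, where $\phi(b)=(|b-x|-|b-y|)/|x-y|$. Off the strip, $|\nabla\phi|\ge\tau/2$ and $|\nabla^2\phi|\le C\tau^{-2}$. Integration by parts on the two remaining convex polygons bounds the integral by $C\tau+C/(|t|w_{xy}\tau^4)$. Optimizing $\tau$ gives the first case. If $t'\ne-t$, the phase is $\sqrt n\,\phi$, where off the strip $|\nabla\phi|\ge\big||t|-|t'|\big|$, or $|\nabla\phi|\ge|t|\tau$ when $t=t'$. The same argument gives the second case.

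**The kernel.** For $\omega\in(0,1)$ and an integer $J$, put $\omega_j=\omega(1+j/J)$ and

$$\Phi_j(x,y)=\frac2n\sum_{b\in S}(\cos\omega_jw_{xb}-\cos2\omega_jw_{xb})\cos\omega_jw_{yb},\qquad\Phi=\frac1J\sum_{j=1}^J\Phi_j.$$

Then $|\Phi|\le4s$. Moreover, $\Phi$ is a signed sum of four terms $n^{-1}\sum_{b\in S}J^{-1}\sum_j\cos\omega_jd_b$, where $d_b$ is $w_{xb}\pm w_{yb}$ or $2w_{xb}\pm w_{yb}$. By Cauchy–Schwarz, for every $S$, the square of such a term is at most

$$\frac1J+\max_{j\ne j'}\Big|\frac1n\sum_{b\in V}e^{i(\omega_j-\omega_{j'})d_b}\Big|.$$

For $x=y$, the term with $d_b=0$ equals $s$. Also $\Phi$ is $8\omega$-Lipschitz in $y$. By Eq. (10) there is thus an $L=L(\omega,J)>r$ such that, for large $n$,

$$|\Phi(x,y)-s|\le6J^{-1/2}+8\omega w_{xy},\qquad\text{and}\qquad|\Phi(x,y)|\le6J^{-1/2}\ \text{ if }w_{xy}>L. \tag{11}$$

**Summability.** Fix $j$, $S$, $x$ and $\tau\in(0,4]$. Suppose that $|\Phi_j(x,y)|\ge\tau$ for $m$ cities $y$ at mutual distances at least $d$. By Eq. (10), the vectors $(\cos\omega_jw_{yb})_{b\in V}$ have normalized inner products of modulus at most $C_\omega d^{-1/5}$, with $C_\omega$ independent of $J$. Summing these vectors with suitable signs and applying Cauchy–Schwarz gives

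$$m\tau\le4\big(m+C_\omega m^2d^{-1/5}\big)^{1/2}.$$

For $d$ a large multiple of $\tau^{-10}$, this forces $m\le32\tau^{-2}$. The cities $y$ with $|\Phi_j(x,y)|\ge\tau$ therefore meet at most $C_\omega\tau^{-22}$ unit squares. The same holds with $y$ fixed and $x$ varying, by the same argument for the vectors $(\cos\omega_jw_{xb}-\cos2\omega_jw_{xb})_b$.

Let $\mathsf A(\square,\square')$ be the maximum of $|\Phi_j(x,y)|^{26}$ over cities $x\in\square$, $y\in\square'$ and over the chain. The kernel $\Phi_j$ is $12$-Lipschitz in each argument and changes by at most $4/n$ per step. We can thus reduce to $O(\tau^{-2})$ cities of the fixed square and $O(\tau^{-1})$ sets of the chain. It follows that each row and each column of $\mathsf A$ has at most $C_\omega\tau^{-25}$ entries above $\tau^{26}$.

Summing over dyadic $\tau$, all row and column sums of $\mathsf A$ are at most $C_\omega$. So $\mathsf A$ has norm at most $C_\omega$ on $\ell^{q+1}$. Hölder's inequality, (F2) and convexity in $j$ give

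$$\sum_l\Big(\max_S\sum_{a\in V}|\Phi(l,a)|^{26}\Big)^q\le C_\omega^q\sum_\square N_\square^{q+1}\le C_{\omega,q}\,n, \tag{12}$$

with a constant independent of $J$ and of the visiting order.

**The window.** Choose a polynomial $P$ within $\iota'$ of $\chi(s)s^{-40}$ on $[0,1]$. Let $f(w)$ be a polynomial in $\cos(\pi w/L)$ with $f(0)=0$ and $|f|\le2$. Put

$$\psi(l,a)=f(w_{la})\,P(\Phi(l,l))\,\Phi(l,a)^{40}.$$

Here $a$ and every summed city carry a cosine polynomial in their distance to $l$ that vanishes at zero. So $\psi$ has the required form. Treating $w_{la}\le r$, $r<w_{la}\le L$ and $w_{la}>L$ separately, Eq. (11) and $|\Phi|\le4s$ give

$$\Delta_l\le\big(\iota'+C_P\omega r+C_PJ^{-1/2}\big)N_l+C_PJ^{-1/2}\max_S\sum_a|\Phi(l,a)|^{26}+C_P\sum_{a\in V:\,w_{la}\le L}\big|f-\mathbf 1_{(0,r]}\big|(w_{la}).$$

Choose $\iota'$ and $P$, then $\omega$, then $J$ and $L$. By (F1) and Eq. (12), the first two terms then have arbitrarily small $q$th moments over $l$. Finally, let $f$ tend pointwise to $\mathbf 1_{(0,r]}$ on $[0,L]$. By (F1) and dominated convergence, the same holds for the third term. ∎

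*Proof of Theorem 3.* Put $\mu_l=\sqrt{\lambda_l-1}$ and $\mathcal N=\{a\in S:0<w_{la}\le r\}$. Möbius inversion over the subsets of $\mathcal N$ gives

$$\mu_l=\sum_{m\ge0}\frac1{m!}\sum_{a\in\mathcal N^m}\phi_m(l,a),\qquad c_{lk}=\mathbf 1[k\in\mathcal N]\sin\frac{w_{lk}}r\sum_{m\ge0}\frac1{m!}\sum_{a\in\mathcal N^m}\phi'_m(l,k,a).$$

The functions $\phi_m,\phi'_m$ are Borel functions of the pairwise distances, and vanish when two cities coincide. They are bounded by $C2^m$, where we use that $c_{lk}=0$ for $w_{lk}<1$. We modify these formulas in three steps.

First, insert a factor $\chi(s)$ for every city other than $l$. The results $\mu^\chi,c^\chi$ are the averages of $\mu,c$ when each such city is kept with probability $\chi(s)$. They obey the same bounds as $\mu,c$, and coincide with them for $s\ge\delta$.

Second, truncate at $m\le m_0$ and replace $\phi_m,\phi'_m$ by polynomials in the variables $\cos(\pi w_{ab}/2r)$. Call the results $\tilde\mu,\tilde c$. By the theorems of Lusin and Weierstrass, these polynomials can be bounded by $C2^m$ and made to converge almost everywhere, for each pattern of coincidences among the cities. Let $E_l$ be the sum of the absolute errors of all terms, over all tuples of cities of $V$ within distance $r$ of $l$. For every $S$,

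$$|\tilde\mu_l-\mu_l^\chi|+\sum_k|\tilde c_{lk}-c^\chi_{lk}|\le E_l\le C^{N_l}.$$

By (F1) and dominated convergence, $n^{-1}\sum_lE_l^{40}$ can be made arbitrarily small.

Third, replace each factor $\chi(s)\mathbf 1[a\in\mathcal N]$ by $\psi(l,a)$ and sum over all of $S$. This gives a node sum $\hat\mu$ and an edge sum $\hat c$ with

$$|\hat\mu_l-\tilde\mu_l|+\sum_k|\hat c_{lk}-\tilde c_{lk}|\le s^{10}E'_l,\qquad E'_l=C\Delta_l(1+N_l+\Delta_l)^{m_0}.$$

By Lemma 3 and Hölder's inequality, $n^{-1}\sum_l(E'_l)^{40}$ can be made arbitrarily small too. Since $\tilde c=0$ for $s\le\delta/2$, we also have $\sum_k|\hat c_{lk}|\le Cs^{10}n^{1/40}$.

Apply Theorem 2 to $\hat\lambda=1+\hat\mu^2\ge1$ and $\hat c$. We claim that

$$1-\theta^2w_{lk}^2\le\Pi^-_{lk}\le1,\qquad(1+w_{lk})^2|\Pi^-_{lk}|+n|\Pi^+_{lk}|\le C_\theta s^{-10}. \tag{13}$$

The first bound follows from $|w_{uk}-w_{ul}|\le w_{lk}$. The second is trivial if $s<n^{-1/10}$. Otherwise, by (F2), at least $sn/2$ cities of $S\setminus\{k,l\}$ lie at distance at least $c's^2\sqrt n$ from any given line. For the bisector of $k$ and $l$, these cities satisfy $|w_{uk}-w_{ul}|\ge c's^2w_{lk}$. For a line through $l$, they satisfy $w_{ul}\ge c's^2\sqrt n$. All angles in $\Pi^\pm$ have modulus below one. Hence $0\le\Pi^-_{lk}\le e^{-c'\theta^2s^5w_{lk}^2}$ and $0\le\Pi^+_{lk}\le e^{-c'\theta^2s^5n}$, which proves Eq. (13).

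By Eqs. (5) and (13), we may drop the $\Pi^+$ term from Eq. (4) and replace $g_k$ by $g_l$:

$$-\frac{\langle Z_vZ_l\rangle}{2\eta}=(1+g_l\hat\lambda_l)w_{vl}-g_l\sum_k\hat c_{lk}\Pi^-_{lk}(w_{vk}-w_{vl})+O\big(n^{-0.4}(1+w_{vl})\big).$$

The error term also absorbs a perturbation of the correlator by $\eta/n$. The sum over $k$ differs from $\sum_kc^\chi_{lk}(w_{vk}-w_{vl})$ by at most $\theta^2r^2M+rE_l+C_\theta E'_l$. Similarly, $\hat\lambda_l$ differs from $1+(\mu_l^\chi)^2$ by at most $C(E_l+E_l')(1+E_l+E'_l)$.

Dividing by $1+g_l$ gives Eq. (6). Equation (7) follows because $\chi(s)=1$ and $g_l\to\infty$ at the steps concerned. For $e_l$ we take the sum of the two error bounds, plus a term that is $o(1)$ uniformly. Choosing $\theta$, then $m_0$ and the polynomials, and finally $\psi$, we obtain $\sum_le_l^{20}\le\zeta n$. ∎

### 3. Proof of Theorem 4

We first show that the coefficients in Eq. (8) usually exist, even if only cities on one side of $l$ are available. Divide the plane around $l$ into eight fixed sectors of angle $\pi/4$. Call $l$ *surrounded* if the following holds for each sector and each $1$-Lipschitz function $f$ with $f(l)=0$. There are coefficients $c_k$ on the cities $k\in V$ of that sector with $3R\le w_{lk}\le M_0$, such that $\sum|c_k|\le M_0$ and $\sum_kc_k(|x-k|-|x-l|)$ is within $\xi$ of $f(x)$ for $|x-l|\le2R$.

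**Lemma 4.** *Given $R$ and $\xi$, there is an $M_0$ such that whp all but $\xi n$ cities are surrounded.*

*Proof.* By (F1), it suffices to show that the origin of a Poisson process is almost surely surrounded for some finite $M_0$. The functions $f$ form a compact family on the disc $|x|\le2R$. So it suffices to show that the functions $|x-k|-|x|$, for Poisson points $k$ in a sector with $|k|\ge3R$, span a dense subspace of the continuous functions on that disc.

Let a signed measure $\mathfrak m$ on the disc annihilate them. Then $\int|x-k|\,d\mathfrak m$ takes the same value $I$ at all these points. In complex notation, with $k=te^{i\vartheta}$,

$$|x-k|=\sum_{j,j'\ge0}(-1)^{j+j'}\binom{1/2}{j}\binom{1/2}{j'}x^j\bar x^{j'}e^{i(j'-j)\vartheta}\,t^{1-j-j'}.$$

Thus $\int|x-k|\,d\mathfrak m-I=\sum_{m\ge0}A_m(\vartheta)t^{1-m}$ for trigonometric polynomials $A_m$. Almost surely, every direction in the sector is a limit of directions of Poisson points that tend to infinity. The first nonzero $A_m$ would therefore vanish on an interval, which is impossible. So all $A_m$ vanish. The binomial coefficients are nonzero, so all moments $\int x^j\bar x^{j'}d\mathfrak m$ vanish, and $\mathfrak m=0$. Density follows from the Hahn–Banach theorem. ∎

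*Proof of Theorem 4.* We choose the parameters in the order $R,\xi,M_0,\rho,K$, and finally $\delta,\zeta$. In this proof $C$ is an absolute constant. The constant in Eq. (5) only affects how large $n$ must be. Each step is charged to the city that it leaves.

**Two bounds on steps.** Suppose that the agent moves from $v$ to $l$ while $u$ is unvisited. Let $\tau=\max\{1,(1+g_u)/(1+g_l)\}$. If $w_{vl}>4(M+e_l)$, then $Q_l\ge Q_u$ and Eq. (6) give

$$w_{vl}^2/4\le\tau\big(\sqrt{\Lambda_u}\,w_{vu}+M+e_u\big)^2.$$

We always have $\tau=O(\log n)$ and $e_l,e_u\le n^{1/20}$. If $w_{vu}>n^{1/4}$, it follows that $w_{vl}\le n^{1/20}w_{vu}$. If $w_{vu}\le n^{1/4}$, it follows that $w_{vl}\le n^{0.3}$. In that case $\tau\le2$ by Eq. (5), and so

$$w_{vl}\le3\sqrt{\Lambda_u}\,w_{vu}+7M+4e_l+3e_u. \tag{14}$$

For $v\in U\subseteq V$, let $d_U(v)$ be the distance from $v$ to the nearest city of $U$ that is visited later. We omit the last city of $U$, whose step costs at most $\sqrt{2n}$. The cities with $d_U>t$ are $t$-separated, so there are at most $Cn/t^2$ of them. Integrating over $t$ gives

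$$\sum_{v\in U}d_U(v)\le C\sqrt{n|U|}. \tag{15}$$

The terms above $n^{1/4}/2$ sum to $O(n^{3/4})$, so the corresponding steps below cost $O(n^{0.8})$. We use $O(\log n)$ sets $U$ and can ignore these steps.

**Errors of the circuit.** Call a city $l$ *bad* if $e_l>\xi$. There are at most $\zeta\xi^{-20}n$ bad cities. Let $U_0$ consist of

- the cities left at steps outside $\delta n\le|S|\le(1-\delta)n$;
- the cities within distance $7\rho$ of a bad city, and their predecessors on the tour.

By (F2), $|U_0|/n$ becomes arbitrarily small as $\delta,\zeta\to0$. Split $U_0$ into the class $e_v\le1$ and the classes $2^{j-1}<e_v\le2^j$ for $j\ge1$. The $j$th class has at most $\zeta2^{-20(j-1)}n$ members. Apply Eqs. (14) and (15) within each class, with $\Lambda_u\le K+e_u$. Since $\sum_le_l\le\zeta^{1/20}n$, the steps from $U_0$ cost at most

$$C\sqrt{Kn|U_0|}+CM|U_0|+C(\sqrt K+M)\zeta^{1/20}n+o(n). \tag{16}$$

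**Most territories persist.** Suppose that the agent moves from $v\notin U_0$ to a waiting city $l$. There is a ready city $u$ within distance $7\rho$ of $l$, and neither $l$ nor $u$ is bad. With $w=w_{vl}$, Eqs. (5)–(7) give

$$(K-1)w^2-2Mw\le4(w+7\rho)^2+4M(w+7\rho).$$

Hence $w\le C\rho/\sqrt K$. By (F1), at most $C\rho^2n/K$ cities have such a close neighbor. In total, at most $|U_0|+C\rho^2n/K$ cities are visited while waiting.

Call a territory of the initial set $V$ *clean* if no city within distance $4\rho$ of its centroid lies in $U_0$ or is visited while waiting. By (F2), once $\rho$ is fixed, we can choose $K$ large and $\delta,\zeta$ small so that at most $\rho^{-4/3}n$ cities lie in territories that are not clean.

Suppose that a clean territory still contains an unvisited ordinary city of $V$. Then every beacon of $V$ with centroid within distance $2\rho$ of the territory's centroid is intact. Indeed, the first of its cities to be visited would have been waiting. Removing cities creates no new beacons. So the territory, its cells and the set of its unvisited ordinary cities are those determined by $V$. Its ordinary cities are consequently visited cell by cell in the prescribed order, and its beacon cities afterwards.

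**Leftover cities.** From now on, beacons, territories and ordinary cities refer to $V$. By (F1), there are at most $C\rho^{-4/3}n$ beacons. A disc of radius $\rho$ contains $c'\rho^{8/3}$ disjoint discs of diameter $\rho^{-1/3}$, and each holds three Poisson points with probability at least $c'\rho^{-2}$. Hence at most $2e^{-c'\rho^{2/3}}n$ cities lie in no territory.

Let $U_1$ consist of the cities outside $U_0$ that belong to a beacon, lie in no clean territory, or are the last ordinary city visited in their territory. Then $|U_1|\le C\rho^{-4/3}n$. When the agent leaves $v\in U_1$, the nearest later city of $U_1$ has a ready city $u$ within distance $7\rho$. This $u$ is not bad, so $\Lambda_u\le2$. By Eq. (14), the step costs at most $C(d_{U_1}(v)+\rho)$. By Eq. (15), the steps from $U_1$ cost at most $C\rho^{-1/3}n+o(n)$.

**Steps in clean territories.** Every remaining city $v$ is an ordinary city of a clean territory, and is not the last one. Let $u$ be the next ordinary city of that territory to be visited. It is ready, so Eq. (14) gives

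$$w_{vl}\le5w_{vu}+8M. \tag{17}$$

Call a cell *deep* if it is a full square at distance at least $20M$ from the boundary of its territory. Suppose that $v$ lies in a deep cell. If $l$ lies in the territory, then $l=u$. Otherwise $w_{vl}\ge20M$, and Eq. (17) gives $w_{vu}>2R$ and $w_{vl}\le9w_{vu}$. In particular, the agent does not leave a deep cell before visiting all of its ordinary cities. There are four contributions to bound.

(i) *Changes of cell.* The walk through the ordered grid squares of a territory has length at most $CR\cdot\#\text{cells}+C\rho$. This is because, by convexity, the left and right ends of the rows form unimodal sequences. Also $R^2\cdot\#\text{cells}\le\text{area}+C\rho R$, and the territories have total area at most $2n$. The distances $w_{vu}$ with $v$ and $u$ in different cells therefore sum to at most $C(R^{-1}+\rho^{-1/3})n$. The corresponding steps cost at most nine times this, apart from an extra $8M$ for each $v$ outside the deep cells.

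(ii) *Cells that are not deep.* These are covered by $CM\rho\cdot\rho^{-4/3}n$ unit squares. By (F2) they contain at most $CM^{1/2}\rho^{-1/6}n$ cities. By Eq. (17), each costs at most $CM$ beyond what was counted in (i).

(iii) *Deep cells with a city that is not surrounded.* By Lemma 4 and (F2), these contain at most $CR\sqrt\xi\,n$ cities. Each step inside such a cell costs at most $2R$.

(iv) *Other deep cells.* Let $A\ne\emptyset$ be the set of unvisited ordinary cities in the cell of $v$. For $k\in A$, take the sector at $k$ that contains the direction in which the rows advance. Its cities at distances between $3R$ and $M_0$ lie in later rows of the same territory, so they are unvisited. Since $W_A$ is $1$-Lipschitz, Eq. (8) therefore holds for every $k\in A$.

Define the regret of moving to $k$ as

$$\varrho_k=w_{vk}+W_A(k)-W_A(v).$$

Then $0\le\varrho_k\le2w_{vk}$, and $\varrho_k=0$ for some $k\in A$. By Eqs. (7) and (8), $\Lambda_kw_{vk}-\hat G_k$ is within $4R\xi$ of $\varrho_k$. The factors $1+g_k$ agree up to a factor two within the cell. Comparing the chosen city $l\in A$ with a city of zero regret gives

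$$w_{vl}(\varrho_l-4R\xi)\le16R^2\xi.$$

Since $w_{vl}\ge\varrho_l/2$, it follows that $\varrho_l\le CR\sqrt\xi$.

Because $W_A(l)=W_{A\setminus\{l\}}(l)$, the step lengths inside the cell telescope. Their sum is at most the optimal tour length of the cell's cities, plus $CR\sqrt\xi$ per city. The deep cells are disjoint, and there are at most $2n/R^2$ of them. By (F3), these steps cost at most $\mathrm{OPT}+12n/R+CR\sqrt\xi\,n$ in total.

**Conclusion.** The tour length is at most

$$\mathrm{OPT}+C\big(R^{-1}+R^2\sqrt\xi+M^{3/2}\rho^{-1/6}\big)n+o(n),$$

plus the quantity (16). Choose $R$, then $\xi$, then $M_0\ge3R$ by Lemma 4, and then $\rho$, so that the second term is at most $\varepsilon n/3$. Choose $K$ as required above. Finally, choose $\delta,\zeta$ small enough that, in addition, the quantity (16) is at most $\varepsilon n/3$. ∎
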